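\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{te}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Spectral Gradient Method without Safeguards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barzilai--Borwein (spectral) gradient method converges R-linearly on every strongly convex quadratic, with no line search and no bounds on its step-sizes. We establish a distributed counterpart of this theorem, for $n$ nodes that minimize the sum of their local costs over an arbitrary connected network. We propose an exact method in which each node computes its own spectral step-size, never communicates it, and sends one vector to its neighbors per iteration. On a single node it is the Barzilai--Borwein method. On strongly convex quadratics it converges without safeguards in $O((\kappa+1/\gamma)\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number and $\gamma$ is the spectral gap. Tuning one damping parameter gives $O((\kappa+\sqrt{\kappa/\gamma})\log(1/\varepsilon))$, which is optimal among distributed extensions of the Barzilai--Borwein method. These bounds use an estimate of the strong convexity modulus. A variant that knows nothing about the costs or the network attains the first rate asymptotically. For non-quadratic costs we prove global R-linear convergence under a cap on the step length that is active only finitely often.
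\end{abstract}

\section{Introduction}

Let each of the $n$ nodes of a connected network hold a private cost $f_i:\R^d\to\R$. Communicating only with their neighbors, the nodes wish to minimize
\begin{equation}\label{objective}
f(y)=\sum_{i=1}^n f_i(y).
\end{equation}
The costs are $\mu$-strongly convex and have $L$-Lipschitz gradients. We write $\kappa=L/\mu$ and denote the spectral gap of the weight matrix by $\gamma$.

\emph{Exact} first order methods solve \eqref{objective} at a linear rate. They include EXTRA \cite{extra}, gradient tracking \cite{quli}, and exact diffusion or NIDS \cite{diffusion,nids}. Step-sizes that differ across the nodes but are constant in time are covered in \cite{nedic,nids}. With tuned steps, NIDS needs $O((\kappa+1/\gamma)\log(1/\varepsilon))$ iterations.

\emph{Spectral gradient methods} \cite{bb} replace tuning with a secant estimate of the curvature. Their steps can be as long as $1/\mu$, far beyond the stability limit $2/L$. Nevertheless, they converge on all strongly convex quadratics, as shown by Raydan \cite{raydan}, and the convergence is R-linear, as shown by Dai and Liao \cite{dl}. Explicit and sharp rates are given in \cite{lisun,yy1}, and a Lyapunov function built from the extreme spectral components is given in \cite{yy2}. These analyses work in an eigenbasis of the Hessian. No such basis is available in a network, because the local Hessians, the weight matrix and the matrix of step-sizes do not commute.

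Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{jkk} set out to extend spectral methods to \eqref{objective}. Their Distributed Spectral Gradient (DSG) method combines gradient tracking with local spectral coefficients (inverse step-sizes), projected onto an interval $[\sigma_{\min},\sigma_{\max}]$. It works well in their experiments with a very wide interval. Their convergence proof, however, requires
\begin{equation}\label{old}
\sigma_{\max}/\sigma_{\min}<1+1/\kappa,\qquad \sigma_{\min}>(L+\mu)/\gamma .
\end{equation}
Such an interval contains no Barzilai--Borwein coefficient. The analysis is extended to time-varying networks in \cite{mjk}, where the upper bound on the steps is removed only for scalar averaging problems on a complete graph.

The distributed Barzilai--Borwein methods of \cite{gao,hu} rely on inner consensus loops whose length depends on the network. See also \cite{emiola}, which builds on distributed gradient descent, and \cite{adgt}, which treats adaptive local steps in gradient tracking under additional conditions. The adaptive methods of \cite{ksg,cks} need no problem constants and cover wider classes of costs than we do, but they coordinate the step-sizes through a global operation or a min-consensus. In the fully local method of \cite{cks}, the step-sizes may increase only by summable amounts and become equal after finitely many iterations. To the best of our knowledge, no exact method with uncoordinated, unsafeguarded spectral steps and one exchange per iteration has been proved to converge on general networks.

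The aim of this paper is to give such a method. Our results are as follows.
\begin{itemize}
\item For quadratic costs, the method converges R-linearly on every connected network without safeguards (Theorem~\ref{quad}). The complexity is explicit and independent of the dimension. With tuned damping it is optimal among methods that reduce to the Barzilai--Borwein method on identical data (Section~5).
\item Under the assumptions of \cite{jkk} on the costs, the same rate holds asymptotically from any starting point, if the step length is capped. The cap is eventually inactive (Theorem~\ref{general}).
\item The underlying iteration converges for arbitrary coefficients in $[L,\sigma_{\max}]$, with any $\sigma_{\max}$, and for purely local line searches (Theorem~\ref{arbitrary}). Neither restriction in \eqref{old} is needed.
\item The results above use a lower bound on $\mu$. For quadratic costs it can be dispensed with, so that no knowledge of $\mu$, $L$, $\gamma$ or $n$ is required (Theorem~\ref{free}).
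\end{itemize}

The proofs rest on two facts. The iteration has an energy function in which the step-sizes do not appear. Moreover, the energy that a long spectral step can add is bounded by a fraction of the squared lengths of the preceding moves of the same node.

Several ingredients come from earlier work. Adding a network term to a local spectral coefficient is the idea of \cite{jkk}. The communication step and its weighted norm are adapted from \cite{diffusion,nids}. Splitting a small quadratic off each cost and using the conjugate of the remainder is in the spirit of dual-free methods \cite{sdca,dvr}. The previous step length appears in the Lyapunov function of \cite{mm}, and primal-dual cross terms appear, e.g., in \cite{quli2}. Caps on the step length are studied in \cite{bdh}, and Ritz values from stored gradients in \cite{fletcher}.

Section~2 contains the model and preliminaries. The method and its step-size are derived in Section~3, and convergence is proved in Section~4. Worst-case examples are given in Section~5, and Section~6 concludes.

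\section{Model and preliminaries}

We first state the assumptions. We then recall the two methods on which we build, and an elementary lemma.

\subsection{Optimization and network models}

\noindent{\bf Assumption A1.} Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(y)\preceq LI$ for all $y$, where $0<\mu\le L$.

\medskip
\noindent{\bf Assumption A2.} The network is undirected and connected. The set consisting of node $i$ and its neighbors is denoted by $\bar O_i$.

\medskip
\noindent{\bf Assumption A3.} The matrix $W=(w_{ij})$ is symmetric, doubly stochastic and positive semidefinite, and $w_{ij}>0$ exactly when $j\in\bar O_i$.

\medskip
These assumptions hold throughout. Semidefiniteness can always be arranged by passing to $(I+W)/2$. The eigenvalues of $W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, and $\gamma=1-\lambda_2$. For $n=1$ we put $\gamma=1$.

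Let $y^*$ be the minimizer of \eqref{objective}. Vectors in $\R^{nd}$ consist of $n$ blocks, one per node. We set $x^*=\mathbf 1\otimes y^*$, $F(x)=\sum_if_i(x_i)$, $\cW=W\otimes I$ and $\cJ=\frac1n\mathbf 1\mathbf 1^T\otimes I$. Thus $\cJ\nabla F(x^*)=0$. With $\dagger$ denoting the pseudoinverse, define
$$
M=\cW(I-\cW)^\dagger,\qquad \ip ab_M=\ip a{Mb},\qquad \|a\|_M^2=\ip aa_M .
$$
Then $0\preceq M\preceq\gamma^{-1}I$ and $M(I-\cW)=(I-\cJ)\cW$.

\subsection{Exact distributed first order method}

Exact diffusion, or NIDS, with a constant step-size $\alpha$ reads \cite{diffusion,nids}
\begin{equation}\label{nids}
\hat x^k=x^k-\alpha\nabla F(x^k),\qquad x^{k+1}=\cW(\hat x^k+x^k-\hat x^{k-1}).
\end{equation}
The local gradients do not vanish at the solution. Therefore, any change of a local step-size moves \eqref{nids} away from its fixed point. We will remove this effect by letting each node learn $\nabla f_i(y^*)$ and subtract it.

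\subsection{Centralized spectral gradient method}

For a single cost $\varphi$, the spectral gradient method is $x^{k+1}=x^k-\sigma_k^{-1}\nabla\varphi(x^k)$. Let $s=x^k-x^{k-1}$ and $y=\nabla\varphi(x^k)-\nabla\varphi(x^{k-1})$. The two coefficients proposed in \cite{bb} satisfy
\begin{equation}\label{bb}
\mu\le\frac{s^Ty}{\|s\|^2}\le\frac{\|y\|^2}{s^Ty}\le L
\end{equation}
when $\varphi$ is as in A1. We use the second one, which solves $\sigma^{-1}y\approx s$ in the least squares sense. Below, ``the Barzilai--Borwein method'' refers to this choice. For non-quadratic strongly convex costs, unsafeguarded spectral methods can fail to converge \cite{bdh}.

\subsection{A lemma on sequences}

\begin{lemma}\label{seq}
Let $V_k\ge0$ be nonincreasing for $k\ge k_0$. Suppose that $N\ge1$ and $\sum_{j\ge k}V_j\le NV_k$ for all $k\ge k_0$. Then $V_k\le2^{1-(k-k_0)/(2N)}V_{k_0}$ for $k\ge k_0$.
\end{lemma}

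\noindent{\bf Proof.} For $m=\lfloor2N\rfloor$ we have $(m+1)V_{k+m}\le NV_k$, so $V_{k+m}\le V_k/2$. Iterate this and use monotonicity. $\Box$

\section{Spectral gradient method without safeguards}

\subsection{The algorithm}

The method has two parameters,
$$
0<\beta\le\mu/6,\qquad 0\le r\le1 .
$$
The damping $r$ affects only the rate, and $r=0$ is the default. Subsection~4.3 shows how $\beta$ can be found automatically.

The initial points $x_i^0$ and coefficients $\sigma_i^0>0$ are arbitrary, and $z_i^0=c_i^{-1}=0$. At iteration $k=0,1,\dots$, node $i$ takes the local step
\begin{equation}\label{local}
u_i^k=\nabla f_i(x_i^k)+z_i^k,\qquad p_i^k=u_i^k/\sigma_i^k,\qquad \hat x_i^k=x_i^k-p_i^k .
\end{equation}
It then exchanges one vector with its neighbors and sets
\begin{align}
x_i^{k+1}&=\sum_{j\in\bar O_i}w_{ij}\big(\hat x_j^k+(1-r)c_j^{k-1}\big),\qquad c_i^k=x_i^{k+1}-\hat x_i^k,\label{comm}\\
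z_i^{k+1}&=z_i^k-\beta c_i^k.\label{dual}
\end{align}
Each of the two moves provides a gradient difference,
$$
y_i^k=\nabla f_i(x_i^k)-\nabla f_i(\hat x_i^k),\qquad h_i^k=\nabla f_i(x_i^{k+1})-\nabla f_i(\hat x_i^k).
$$
The \emph{spectral coefficient} for the next iteration is
\begin{equation}\label{rule}
\hat\sigma_i^{k+1}=\frac{\|y_i^k\|^2}{(p_i^k)^Ty_i^k}+\frac{2\|h_i^k\|}{\max\{\|p_i^k\|,\|c_i^k\|\}} .
\end{equation}
The first term is omitted if $p_i^k=0$. If $p_i^k=c_i^k=0$, then $u_i^{k+1}=0$ and the coefficient is immaterial; we put $\hat\sigma_i^{k+1}=6\beta$. By \eqref{bb},
\begin{equation}\label{range}
6\beta\le\hat\sigma_i^k\le3L .
\end{equation}

The proposed method is \eqref{local}--\eqref{rule} with $\sigma_i^k=\hat\sigma_i^k$ for $k\ge1$. An iteration costs two gradient evaluations per node and uses no function values. If $n=1$, or if all nodes have the same cost and the same initial data, then $c^k=h^k=z^k=0$. Every node then runs exactly the Barzilai--Borwein method, with steps that can be as long as $1/\mu$.

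\subsection{Step-size derivation}

We first find the energy balance of \eqref{local}--\eqref{dual} for arbitrary positive coefficients. It shows what a step-size rule has to achieve.

With $t=\hat x^k+(1-r)c^{k-1}$, equation \eqref{comm} says that $x^{k+1}=\cW t$ and $c^k-(1-r)c^{k-1}=-(I-\cW)t$. By induction, $\cJ c^k=\cJ z^k=0$. Multiplying by $M$ gives
\begin{equation}\label{cons}
(I-\cJ)x^{k+1}=-M\big(c^k-(1-r)c^{k-1}\big).
\end{equation}

Let $\phi_i=f_i-\frac\beta2\|\cdot\|^2$ and $\Phi(x)=\sum_i\phi_i(x_i)$. The convex conjugate $\Phi^*$ is $(L-\beta)^{-1}$-strongly convex. Its gradient is $(5\beta)^{-1}$-Lipschitz, because $\mu-\beta\ge5\beta$. For the analysis only, define
$$
e^k=x^k-x^*,\qquad q^k=-z^k-\beta x^k,\qquad q^*=\nabla\Phi(x^*),\qquad v^k=\nabla\Phi^*(q^k).
$$
The update \eqref{dual} is chosen so that communication does not change $q$. Indeed,
\begin{equation}\label{q}
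q^{k+1}=q^k+\beta p^k,\qquad u^k=\nabla\Phi(x^k)-q^k=\nabla\Phi(x^k)-\nabla\Phi(v^k).
\end{equation}
Introduce
\begin{align*}
B_k&=\Phi^*(q^k)-\Phi^*(q^*)-\ip{x^*}{q^k-q^*}, & Q_k&=\ip{p^k}{x^k-v^k},\\
P_k&=\tfrac12\|e^k\|^2+B_k/\beta, & E_k&=P_k+\tfrac12\|c^{k-1}\|_M^2 .
\end{align*}
All four are nonnegative. By \eqref{q} and convexity, so is the contribution of each node to $Q_k$.

\begin{lemma}\label{energy}
For arbitrary $\sigma_i^k>0$ and all $k\ge0$,
$$
E_{k+1}\le E_k-Q_k+\tfrac35\|p^k\|^2-\tfrac12\|c^k\|^2-\tfrac r2\|c^k\|_M^2 .
$$
\end{lemma}

\noindent{\bf Proof.} Squaring $e^{k+1}-c^k=e^k-p^k$ gives
\begin{equation}\label{e1}
\tfrac12\|e^{k+1}\|^2=\tfrac12\|e^k\|^2-\ip{e^k}{p^k}+\tfrac12\|p^k\|^2-\tfrac12\|c^k\|^2+\ip{e^{k+1}}{c^k}.
\end{equation}
By $\cJ c^k=0$ and \eqref{cons},
\begin{equation}\label{e2}
\ip{e^{k+1}}{c^k}=(1-r)\ip{c^{k-1}}{c^k}_M-\|c^k\|_M^2\le\tfrac12\|c^{k-1}\|_M^2-\tfrac{1+r}2\|c^k\|_M^2 .
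\end{equation}
By \eqref{q} and the Lipschitz continuity of $\nabla\Phi^*$,
\begin{equation}\label{e3}
(B_{k+1}-B_k)/\beta\le\ip{v^k-x^*}{p^k}+\tfrac1{10}\|p^k\|^2 .
\end{equation}
Adding the three relations proves the claim. $\Box$

\medskip
The energy $E_k$ contains no step-size, so changing a step-size costs nothing. It remains to compare $\|p^k\|^2$ with $Q_k$. For a long spectral step, the former can be much larger. The rule \eqref{rule} is designed to bound the excess by the preceding moves.

\begin{lemma}\label{spectral}
Let $k\ge1$ and $\sigma_i^k\ge\hat\sigma_i^k$ for all $i$. Suppose that, for each $i$, any two Hessians of $f_i$ on the convex hull of $x_i^{k-1},\hat x_i^{k-1},x_i^k,v_i^k$ differ by at most $\beta$ in norm. Then
$$
\|p^k\|^2\le Q_k+\tfrac14\big(\|p^{k-1}\|^2+\|c^{k-1}\|^2\big).
$$
\end{lemma}

\noindent{\bf Proof.} Fix a node. Write $p,c,y,h$ for its vectors with index $k-1$, and $u,x,v,\sigma$ for its quantities with index $k$. Let $m=\max\{\|p\|,\|c\|\}$. It suffices to show that
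\begin{equation}\label{node}
\|u\|^2\le\sigma\,u^T(x-v)+\sigma^2m^2/4 .
\end{equation}
From \eqref{local}--\eqref{dual},
$$
u=\sigma_i^{k-1}p-y+(h-\beta c).
$$
Also, $\|h-\beta c\|\le\|h\|$, because $c^Th\ge6\beta\|c\|^2$. If $p=0$, then $\|u\|\le\|h\|\le\sigma m/2$, and \eqref{node} holds. So let $p\ne0$ and $\ell=\|y\|^2/(p^Ty)$. We bound separately the components of $u$ orthogonal and parallel to $p$.

Let $\Pi$ be the orthogonal projector onto $p^\perp$. By the definition of $\ell$,
$$
\big\|y-\tfrac\ell2p\big\|^2=\|y\|^2-\ell\,p^Ty+\tfrac{\ell^2}4\|p\|^2=\tfrac{\ell^2}4\|p\|^2 .
$$
Hence $\|\Pi y\|\le\ell\|p\|/2$, and
\begin{equation}\label{perp}
\|\Pi u\|\le\frac{\ell m}2+\|h\|=\frac{\hat\sigma_i^km}2\le\frac{\sigma m}2 .
\end{equation}

Let $H+\beta I$ be the mean of $\nabla^2f_i$ over the segment $[v,x]$, and let $H'$ be its mean over $[\hat x_i^{k-1},x_i^{k-1}]$. Then $u=H(x-v)$ by \eqref{q}, and $y=H'p$. By hypothesis, $0\prec H\preceq H'$. The Cauchy--Schwarz inequality for $H$ and \eqref{bb} give
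\begin{equation}\label{par}
\frac{(u^Tp)^2}{\|p\|^2}\le u^T(x-v)\,\frac{p^THp}{\|p\|^2}\le u^T(x-v)\,\frac{p^Ty}{\|p\|^2}\le\sigma\,u^T(x-v).
\end{equation}
Adding \eqref{par} to the square of \eqref{perp} yields \eqref{node}. $\Box$

\section{Convergence results}

We derive a rate from the single condition
\begin{equation}\label{cond}
\|p^k\|^2\le\tfrac98Q_k+\tfrac14\big(\|p^{k-1}\|^2+\|c^{k-1}\|^2\big),
\end{equation}
and then verify this condition for each step-size rule. The slack in the factor $9/8$ is used only for line searches. Put $\chi=L/\beta\ge6$ and
\begin{align*}
V_k&=E_k+\tfrac15\big(\|p^{k-1}\|^2+\|c^{k-1}\|^2\big),\\
N(\bar\sigma)&=20\left(\frac{\bar\sigma}\beta+\sqrt{\frac\chi\gamma}+\frac{r\chi}\gamma+\frac1{\gamma+r}\right),\\
R^2&=\|x^0-x^*\|^2+\|\nabla F(x^*)\|^2/\beta^2+\|p^0\|^2 .
\end{align*}
The letter $C$ denotes constants that may depend on the problem and the trajectory, but not on $k$.

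We also need the scaled dual error
$$
\zeta^k=-\big(z^k+\nabla F(x^*)\big)/\beta=e^k+(q^k-q^*)/\beta .
$$
It satisfies $\cJ\zeta^k=0$ and $\zeta^{k+1}=\zeta^k+c^k$. The Cauchy--Schwarz inequality and the strong convexity of $\Phi^*$ give
\begin{equation}\label{zeta}
\|\zeta^k\|^2\le\Big(1+\frac{L-\beta}\beta\Big)\Big(\|e^k\|^2+\frac{\|q^k-q^*\|^2}{\beta(L-\beta)}\Big)\le2\chi P_k .
\end{equation}
Let $D(a,b)=\Phi(a)-\Phi(b)-\ip{\nabla\Phi(b)}{a-b}\ge0$. Then $B_k=D(x^*,v^k)$, and expanding both sides shows that
$$
\ip{q^k-q^*}{e^k}+\ip{u^k}{x^k-v^k}-B_k=D(x^k,x^*)+D(v^k,x^k)\ge0 .
$$
Since $\ip{u^k}{x^k-v^k}\le Q_k\max_i\sigma_i^k$, it follows that
\begin{equation}\label{obs}
P_k\le\ip{\zeta^k}{e^k}+\frac{\max_i\sigma_i^k}\beta\,Q_k .
\end{equation}

\begin{lemma}\label{rate}
{\rm (a)} Let $k\ge1$, and let \eqref{cond} hold at all iterations $j\ge k$. Then $V_j$ is nonincreasing for $j\ge k$. If also $\sigma_i^j\le\bar\sigma$ for all $i$ and $k\le j\le K$, then $\sum_{j=k}^KV_j\le N(\bar\sigma)V_k$.

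{\rm (b)} If \eqref{cond} holds and $\sigma_i^k\le\bar\sigma$ for all $i$ and all $k\ge1$, then
\begin{equation}\label{bound}
\|x^k-x^*\|^2\le4R^2\,2^{-(k-1)/(2N(\bar\sigma))},\qquad k\ge1 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} (a) Adding $4/5$ times \eqref{cond} to the inequality of Lemma~\ref{energy} gives
$$
V_{j+1}\le V_j-\tfrac1{10}Q_j-\tfrac3{10}\|c^j\|^2-\tfrac r2\|c^j\|_M^2 .
$$
Thus $V_j$ is nonincreasing. Summing over $j\ge k$ and using $\gamma\|c\|_M^2\le\|c\|^2$, we obtain
\begin{equation}\label{tails}
\begin{gathered}
\sum Q_j\le10V_k,\qquad \sum\|c^j\|^2\le\tfrac{10}3V_k,\\
r\sum\|c^j\|_M^2\le2V_k,\qquad (\gamma+r)\sum\|c^j\|_M^2\le\tfrac{10}3V_k .
\end{gathered}
\end{equation}
Summing \eqref{cond} over any finite range that starts at $k$ gives $\frac34\sum\|p^j\|^2\le(\frac{45}4+\frac56+\frac54)V_k$. Hence $\sum_{j\ge k}\|p^j\|^2\le18V_k$.

It remains to bound the sum of the $P_j$. Let $X_j=\ip{\zeta^j}{c^{j-1}}_M$. By \eqref{zeta}, $|X_j|\le\sqrt{2\chi P_j/\gamma}\,\|c^{j-1}\|_M$. Therefore
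\begin{equation}\label{cross}
|X_j|\le\sqrt{\chi/\gamma}\,V_j,\qquad r|X_j|\le\tfrac12P_j+\frac{r^2\chi}\gamma\|c^{j-1}\|_M^2 .
\end{equation}
By \eqref{cons} and $\zeta^{j+1}=\zeta^j+c^j$,
$$
\ip{\zeta^{j+1}}{e^{j+1}}=(1-r)(X_j-X_{j+1})-rX_{j+1}+(1-r)\ip{c^j}{c^{j-1}}_M .
$$
Insert this into \eqref{obs} and sum over $j=k,\dots,K-1$. The first term telescopes. The last one contributes at most $V_k+\sum_{j\ge k}\|c^j\|_M^2$. With \eqref{tails} and \eqref{cross}, we get
$$
\frac12\sum_{j=k+1}^KP_j\le\left(\frac{10\bar\sigma}\beta+2\sqrt{\frac\chi\gamma}+\frac{2r\chi}\gamma+\frac{10}{3(\gamma+r)}+1\right)V_k .
$$
Adding $V_k$ and the remaining terms of $V_{k+1},\dots,V_K$ yields
$$
\sum_{j=k}^KV_j\le\left(\frac{20\bar\sigma}\beta+4\sqrt{\frac\chi\gamma}+\frac{4r\chi}\gamma+\frac{25}{3(\gamma+r)}+8\right)V_k\le N(\bar\sigma)V_k .
$$

(b) We have $q^0-q^*=-\beta e^0-\nabla F(x^*)$ and $B_0\le\|q^0-q^*\|^2/(10\beta)$. Lemma~\ref{energy} then gives $V_1\le P_0+\frac45\|p^0\|^2\le R^2$. Now apply (a) and Lemma~\ref{seq}, and use $\|e^k\|^2\le2V_k$. $\Box$

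\subsection{Quadratic costs}

Our main result is the following distributed version of the theorems of Raydan and of Dai and Liao.

\begin{te}\label{quad}
Suppose that A1--A3 hold and that the costs are quadratic. For all initial points and initial coefficients, the method \eqref{local}--\eqref{rule} with $\sigma_i^k=\hat\sigma_i^k$ satisfies
$$
\|x^k-x^*\|^2\le4R^2\,2^{-(k-1)/(2N)},\qquad N=N(3L),\quad k\ge1 .
$$
If $\beta$ is within a constant factor of $\mu$, then $N=O(\kappa+1/\gamma)$ for $r=0$, and $N=O(\kappa+\sqrt{\kappa/\gamma})$ for $r=\sqrt{\gamma/\chi}$. The implied constants do not depend on $n$ or $d$.
\end{te}

\noindent{\bf Proof.} The Hessians are constant, so Lemma~\ref{spectral} gives \eqref{cond} for all $k\ge1$. By \eqref{range}, Lemma~\ref{rate}(b) applies with $\bar\sigma=3L$. For $r=0$, use $2\sqrt{\chi/\gamma}\le\chi+1/\gamma$. For $r=\sqrt{\gamma/\chi}$, we have $N\le60(\chi+\sqrt{\chi/\gamma})$. $\Box$

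\subsection{General costs}

For non-quadratic costs, some globalization is needed already when $n=1$. We limit the length of the $k$-th local step to $\Delta/k$. The constant $\Delta$ is arbitrary.

\begin{te}\label{general}
Suppose that A1--A3 hold. Fix any $\Delta>0$ and run \eqref{local}--\eqref{rule} with
$$
\sigma_i^k=\max\big\{\hat\sigma_i^k,\;k\|u_i^k\|/\Delta\big\},\qquad k\ge1 .
$$
Then $\sigma_i^k=\hat\sigma_i^k$ for all $i$ and all sufficiently large $k$, and
$$
\|x^k-x^*\|^2\le C\,2^{-k/(2N(3L))} .
$$
\end{te}

\noindent{\bf Proof.} We first prove convergence. Since $\|p^k\|^2\le n\Delta^2/k^2$ is summable, Lemma~\ref{energy} shows that $E_k$ has a finite limit, that $\sum Q_k<\infty$, and that $c^k\to0$. From $u^k=\nabla F(x^k)-\nabla F(x^*)-\beta\zeta^k$ and \eqref{zeta},
\begin{equation}\label{sig}
\|u^k\|\le C\sqrt{P_k},\qquad \sigma_i^k\le3L+Ck\sqrt{P_k}.
\end{equation}
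As $P_k$ is bounded, \eqref{obs} gives $P_k\le\ip{\zeta^k}{e^k}+CkQ_k$. The first term tends to zero, because $\zeta^k$ is bounded, $\cJ\zeta^k=0$, and $(I-\cJ)x^k\to0$ by \eqref{cons}. Summability of $Q_k$ implies $\liminf kQ_k=0$. Thus $\liminf P_k=0$. Since $E_k-P_k\to0$, we conclude that $E_k\to0$ and $V_k\to0$.

It follows that $q^k\to q^*$, and that $x^k$, $\hat x^k$ and $v^k$ all tend to $x^*$. The Hessians are continuous, so Lemma~\ref{spectral} applies for all large $k$. Hence \eqref{cond} holds and $V_k$ is nonincreasing from some iteration on.

We now show that the cap becomes inactive. For large $k$, by \eqref{sig}, the coefficients at iterations $k,\dots,2k$ are at most $3L+Ck\sqrt{V_k}$. Lemma~\ref{rate}(a) gives
$$
kV_{2k}\le C\big(1+k\sqrt{V_k}\big)V_k .
$$
So $V_{2k}\le V_k/8$ for all large $k$, and therefore $V_k=O(k^{-3})$. By \eqref{sig}, $k\|u^k\|\to0$. Since $\hat\sigma_i^k\ge6\beta$, eventually $\sigma_i^k=\hat\sigma_i^k\le3L$. Lemma~\ref{rate}(a) and Lemma~\ref{seq} complete the proof. $\Box$

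\medskip
The next theorem is the counterpart of \cite[Theorem~4.1]{jkk}, in that it ignores how the coefficients are generated. It gives an explicit bound for general costs from the first iteration. Let $L_i\le L$ be the Lipschitz constant of $\nabla f_i$.

\begin{te}\label{arbitrary}
Suppose that A1--A3 hold. At each iteration $k\ge1$ of \eqref{local}--\eqref{dual}, let each node choose any $\sigma_i^k\in(0,\bar\sigma]$ such that either $\sigma_i^k\ge L_i$, or
\begin{equation}\label{armijo}
f_i(x_i^k)-f_i(\hat x_i^k)+(z_i^k)^Tp_i^k\ge\tfrac89\sigma_i^k\|p_i^k\|^2 .
\end{equation}
Then \eqref{bound} holds.
\end{te}

\noindent{\bf Proof.} Drop the indices $i$ and $k$. By Lemma~\ref{rate}(b), it suffices to show that $\|p\|^2\le\frac98p^T(x-v)$. If $\sigma\ge L_i$, this follows from \eqref{q} and the cocoercivity inequality $\|u\|^2\le L_iu^T(x-v)$. Otherwise, add the inequalities
$$
\phi(v)\ge\phi(x)+\nabla\phi(x)^T(v-x),\qquad \phi(x-p)\ge\phi(v)+q^T(x-p-v).
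$$
The result is
$$
u^T(x-v)\ge\phi(x)-\phi(x-p)-q^Tp=f_i(x)-f_i(x-p)+z^Tp+\tfrac\beta2\|p\|^2 .
$$
Now use \eqref{armijo} and divide by $\sigma$. $\Box$

\medskip
The test \eqref{armijo} is local and holds whenever $\sigma_i^k\ge\frac92L_i$. Doubling $\hat\sigma_i^k$ until it holds thus gives $\bar\sigma=9L$, with no min-consensus on the step-sizes.

\subsection{Unknown strong convexity modulus}

We return to quadratic costs, with Hessians $A_i$, and take $r=0$. A node cannot certify that $\beta\le\mu/6$ from a few secant pairs. It turns out to be enough to check the curvature on a subspace of dimension at most four.

Node $i$ starts from $\beta_i^0=s^TA_is/(6\|s\|^2)$ for any $s\ne0$, which costs one extra gradient. In this subsection, $v_i^k$ denotes the computable running average
\begin{equation}\label{avg}
v_i^0=x_i^0,\qquad v_i^{k+1}=v_i^k+\eta_i^k(x_i^k-v_i^k),\qquad \eta_i^k=\beta_i^k/\sigma_i^k .
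\end{equation}
At the start of iteration $k\ge1$, the node sets $\beta_i^k=\min_{j\in\bar O_i}\beta_j^{k-1}$ and halves this number until
\begin{equation}\label{test}
s^TA_is\ge6\beta_i^k\|s\|^2\quad\text{for all }s\in\operatorname{span}\{p_i^{k-1},\,c_i^{k-1},\,x_i^k-v_i^k,\,v_i^k-x_i^0\}.
\end{equation}
In place of \eqref{dual} it uses
\begin{equation}\label{dual2}
z_i^k=-\beta_i^k\sum_{t<k}c_i^t .
\end{equation}
The steps \eqref{local}, \eqref{comm} and the choice $\sigma_i^k=\hat\sigma_i^k$ are unchanged, with the value $6\beta_i^k$ in the degenerate case of \eqref{rule}.

Since $\nabla f_i$ is affine, $\nabla f_i(v_i^k)$ is obtained by the same averaging as $v_i^k$. So the action of $A_i$ on the four vectors in \eqref{test} is known, and the test is a small eigenvalue problem that needs no further gradients. Neighbors now also exchange the scalar $\beta_i^k$, which changes finitely often. The step-sizes remain uncoordinated.

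\begin{te}\label{free}
Suppose that A1--A3 hold and that the costs are quadratic. For all initial data, the method just described satisfies
$$
\|x^k-x^*\|^2\le C\Big(1-\frac1{100\,T}\Big)^k,\qquad T=12\kappa+\frac1\gamma .
$$
\end{te}

\noindent{\bf Proof.} Only numbers above $\mu/6$ are ever halved. Hence each $\beta_i^k$ is nonincreasing and lies in the finite set $\{2^{-m}\beta_j^0\}\cap[\mu/12,L/6]$. By connectivity, all $\beta_i^k$ eventually equal one constant $\beta$. We consider only large $k$, for which \eqref{dual} holds and $\cJ z^k=0$. By \eqref{test}, the bounds \eqref{range} hold too, so $\beta/(3L)\le\eta_i^k\le1/6$.

Let $A=\operatorname{diag}(A_1,\dots,A_n)$ and $\tilde A=A-\beta I$. The difficulty is that $\tilde A$ may be indefinite.

\emph{Descent.} Put $s^k=x^k-v^k$ and $b^k=u^k-\tilde As^k$. We have
\begin{align*}
u_i^{k+1}&=(1-\eta_i^k)u_i^k+\tilde A_i(x_i^{k+1}-x_i^k),\\
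s_i^{k+1}&=(1-\eta_i^k)s_i^k+(x_i^{k+1}-x_i^k).
\end{align*}
Thus $b_i^{k+1}=(1-\eta_i^k)b_i^k$, and $\|b^k\|\le C\omega^k$ with $\omega=1-\beta/(3L)$. Redefine
$$
B_k=\tfrac12\ip{v^k-x^*}{\tilde A(v^k-x^*)},\qquad Q_k=\sum_i\frac{(s_i^k)^T\tilde A_is_i^k}{\sigma_i^k},
$$
and form $P_k$, $E_k$, $V_k$ as before. The test \eqref{test}, applied to $s_i^k$ and to $v_i^k-x_i^0$, gives
\begin{equation}\label{coer}
Q_k\ge\frac{5\beta}{3L}\|s^k\|^2,\qquad B_k\ge\beta\|v^k-x^*\|^2-C .
\end{equation}
Write $\varepsilon_k$ for terms of the form $C\omega^k(1+\|e^k\|+\|v^k-x^*\|)$.

In the proof of Lemma~\ref{spectral}, inequality \eqref{perp} remains valid, since \eqref{test} gives $c^Th\ge6\beta\|c\|^2$. The matrix $\tilde A_i$ is positive definite on the span in \eqref{test}. Hence \eqref{par} holds with $H=\tilde A_i$ and with $\tilde A_is_i^k=u_i^k-b_i^k$ in place of $u$. Consequently,
\begin{equation}\label{cond2}
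\|p^k\|^2\le Q_k+\tfrac14\big(\|p^{k-1}\|^2+\|c^{k-1}\|^2\big)+\varepsilon_k .
\end{equation}
Expanding $B_{k+1}$ by \eqref{avg} and using $\eta_i^k\le1/6$, we obtain in place of \eqref{e3}
$$
(B_{k+1}-B_k)/\beta\le\ip{v^k-x^*}{p^k}+\tfrac1{12}Q_k+\varepsilon_k .
$$
Add this to \eqref{e1}, \eqref{e2} and $4/5$ times \eqref{cond2}. Since $\frac{11}{12}-\frac45>\frac1{10}$,
\begin{equation}\label{desc}
V_{k+1}\le V_k-\tfrac1{10}\big(Q_k+\|p^k\|^2+\|c^k\|^2\big)+\varepsilon_k .
\end{equation}

\emph{Convergence.} By \eqref{coer}, there is a constant $C_0$ with $1+\|e^k\|+\|v^k-x^*\|\le V_k+C_0$. So \eqref{desc} gives $V_{k+1}+C_0\le(1+C\omega^k)(V_k+C_0)$. Hence $V_k$ is bounded and $\varepsilon_k\le C\omega^k$. Summing \eqref{desc} shows that $Q_k$, $p^k$ and $c^k$ tend to zero. So do $s^k$, $u^k$ and, by \eqref{cons}, $(I-\cJ)e^k$. Since $\sum_iA_ie_i^k=\sum_iu_i^k$ and $\sum_iA_i\succ0$, we get $e^k\to0$. Thus $V_k\to0$. Summing \eqref{desc} from $k$ to infinity now shows that
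\begin{equation}\label{pos}
V_k\ge-C\omega^k .
\end{equation}

\emph{Rate.} Let $\zeta^k=-(z^k+\nabla F(x^*))/\beta=(Ae^k-u^k)/\beta$, and put
\begin{align*}
G_k&=\ip{e^k}{Ae^k}/\beta,\qquad Y_k=\ip{\zeta^k}{Mc^{k-1}+e^k},\\
Z_k&=Q_k+\|p^k\|^2+\|c^k\|^2+\|p^{k-1}\|^2+\|c^{k-1}\|^2,\\
\tilde V_k&=V_k+\tfrac1{20}\big(\|p^{k-1}\|^2+\|c^{k-1}\|^2\big).
\end{align*}
By \eqref{desc}, $\tilde V_{k+1}\le\tilde V_k-Z_k/20+C\omega^k$. The numbers $L/\beta$, $\beta/\mu$ and $1/\gamma$ are all at most $T$. Therefore
\begin{equation}\label{Y}
|Y_k|\le\big(\sqrt{TG_k}+3T\sqrt{Z_k}\big)\big(T\sqrt{Z_k}+\sqrt{TG_k}\big)\le6T(G_k+TZ_k).
\end{equation}
Expanding $B_k$ with $v^k-x^*=e^k-s^k$ gives the identity
$$
\ip{\zeta^k}{e^k}=P_k+\tfrac12G_k-\frac{\ip{s^k}{\tilde As^k}}{2\beta}-\frac{\ip{b^k}{e^k}}\beta .
$$
Here $\ip{s^k}{\tilde As^k}\le3LQ_k$ and $P_k\ge\tilde V_k-\frac34TZ_k$. By \eqref{cons},
$$
Y_{k+1}-Y_k=\ip{c^k}{c^{k-1}}_M-\ip{\zeta^k}{e^k}\le-\tilde V_k-\tfrac12G_k+3TZ_k+C\omega^k .
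$$
With $\delta=1/(100T)$ and $U_k=\tilde V_k+\delta Y_k$, we arrive at
\begin{equation}\label{U}
U_{k+1}\le U_k-\delta\big(\tilde V_k+\tfrac12G_k+2TZ_k\big)+C\omega^k .
\end{equation}
By \eqref{Y}, the expression in parentheses is at least $U_k$. So $U_{k+1}\le(1-\delta)U_k+C\omega^k$. As $\omega<1-\delta$, this implies $U_k\le C(1-\delta)^k$. On the other hand, $U_k\to0$. Summing \eqref{U} from $k$ to infinity and using \eqref{pos} gives $\frac\delta2G_k\le U_k+C\omega^k$. Since $\|e^k\|^2\le\beta G_k/\mu$, the theorem follows. $\Box$

\section{Worst-case examples}

We show that both terms of the bound $\kappa+\sqrt{\kappa/\gamma}$ are needed. We then explain why we did not build on gradient tracking.

For the first term, we adapt the familiar two-dimensional example (see \cite{lisun}). Let every node have the cost $\frac12(\mu\xi_1^2+L\xi_2^2)$, the initial point $(\mu^{-3/2},L^{-3/2})$ and the initial coefficient $(L+\mu)/2$. The gradient $g$ satisfies $\mu g_1^2=Lg_2^2$, so the next coefficient is
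$$
\frac{\mu^2g_1^2+L^2g_2^2}{\mu g_1^2+Lg_2^2}=\frac{L+\mu}2 .
$$
A step with this coefficient multiplies the two coordinates by $\pm(\kappa-1)/(\kappa+1)$, which preserves the relation $\mu g_1^2=Lg_2^2$. Hence any distributed method that reduces to the Barzilai--Borwein method on identical data needs $\Omega(\kappa\log(1/\varepsilon))$ iterations for $\kappa\ge2$.

For the second term, we use the lower bound of Scaman et al.\ \cite[Theorem~2 and Corollary~2]{scaman}. It applies to methods that form new vectors as linear combinations of stored vectors, local gradients and vectors received from neighbors. For every $\gamma\in(0,1]$ and all sufficiently large $\kappa$, it provides a network with gap $\gamma$ and quadratic costs on $\ell_2$ on which such methods need $\Omega(\sqrt{\kappa/\gamma}\log(1/\varepsilon))$ communication rounds. Theorem~\ref{quad} and its proof hold unchanged on $\ell_2$.

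Thus, among methods of this type that make one exchange per iteration and reduce to the Barzilai--Borwein method on identical data, the factor $\kappa+\sqrt{\kappa/\gamma}$ in front of $\log(1/\varepsilon)$ is optimal up to a constant. Accelerated methods with tuned parameters \cite{scaman,ksr} lie outside this class and avoid the term $\kappa$.

Finally, consider gradient tracking,
$$
x^{k+1}=Wx^k-Su^k,\qquad u^{k+1}=Wu^k+\nabla F(x^{k+1})-\nabla F(x^k),
$$
with $d=1$, $n=2$, $W=\frac12\mathbf 1\mathbf 1^T$ and $\nabla^2F=H=\operatorname{diag}(\mu,L)$. The local Barzilai--Borwein steps, multiplied by any fixed $\theta>0$, give $S=\theta H^{-1}$. The symmetric matrix
$$
\Gamma(t)=(tI-W)H^{-1}(tI-W)+(t-1)\theta H^{-1}
$$
is positive definite as $t\to-\infty$. For $a=(1,-3)^T$ and $\kappa\ge8/\theta$,
$$
a^T\Gamma(-1)a=16/L-2\theta/\mu-18\theta/L<0 .
$$
So $\Gamma(t)u=0$ for some $t<-1$ and $u\ne0$. Put $x=H^{-1}(tI-W)u/(t-1)\ne0$, and choose the linear terms of the costs so that $\nabla F(x)=u$. Then $(x^k,u^k)=t^k(x,u)$ is a divergent trajectory. No fixed multiple of the local Barzilai--Borwein steps is therefore safe in gradient tracking, even with perfect averaging.

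\section{Conclusion}

The convergence of the spectral gradient method without safeguards extends to arbitrary connected networks. The nodes can choose their spectral steps independently, and the worst-case rate is still the best possible for a distributed extension of the Barzilai--Borwein method. On quadratics, R-linear convergence requires no knowledge of the problem or the network. For general strongly convex costs, a lower bound on $\mu$ and a cap that is eventually inactive are enough.

These results concern a new iteration with two gradient evaluations per exchange, and not the DSG iteration of \cite{jkk} itself. The prefactors $C$ in Theorems~\ref{general} and~\ref{free} are not explicit, and Theorem~\ref{free} is limited to quadratic costs. The guarantees are worst-case bounds. We have not tested the method numerically, and we do not claim that it is faster in practice than a well-tuned constant-step method.

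\end{document}
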